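# The Minimal Width of Universal Shallow Stochastic Feedforward Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine to first order how many hidden units a shallow stochastic sigmoid network needs in order to approximate every stochastic map from $k$ bits to $n$ bits. As $k\to\infty$, uniformly in $n\ge1$, the number is $(1+o(1))\,2^k(2^n-1)/(k+\min\{k,n\})$. Parameter counting is therefore asymptotically exact if and only if $n\le(1+o(1))k$.

## 1. Introduction

Network architectures are often compared by counting parameters. Whether all these parameters can be put to use is a separate question. We answer it for universal approximation by stochastic feedforward networks with one hidden layer.

Let $m(k,n)$ be the least width of a universal approximator with $k$ binary inputs and $n$ binary outputs. Montúfar (2015a, Theorem 6) showed that

$$\frac{2^k(2^n-1)-n}{k+n+1}\le m(k,n)\le 2^{k-1}(2^n-1).\tag{1}$$

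For $n\ge2$, the preprint of Montúfar (2015b) states the upper bound $2^{k-1}(2^{n-1}-1)$, and the later account of Merkh & Montúfar (2019) gives $2^k(2^{n-1}-1)$ and leaves tightness open. All these upper bounds have order $2^{k+n}$.

We close the gap, including the leading constant, for every relation between $n$ and $k$. Up to $n=k$, almost every weight in both layers can be used. For example, $m(k,k)\sim4^k/(2k)$, which is half of what any construction with a fixed output layer needs. Beyond $n=k$, the additional output weights give no further saving.

Section 2 states the result and proves the lower bound. Section 3 shows how inputs can share hidden units. Section 4 makes use of the output weights and proves the upper bound. Sections 5 and 6 contain a summary and a discussion. The model is defined in Appendix A.

## 2. Stochastic Maps

**Theorem 1.** *As $k\to\infty$, uniformly in $n\ge1$,*

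$$m(k,n)=(1+o(1))\,\frac{2^k(2^n-1)}{k+\min\{k,n\}}.$$

The upper bound builds on two earlier devices. The last firing unit of a block can select the output (Montúfar, 2015a), and an output weight can split a unit's probability between two adjacent outputs (Montúfar, 2015b; Merkh & Montúfar, 2019).

In our construction a typical unit serves about $k$ inputs. For $r\approx\min\{k,n\}$ of them it also makes a split, along a different output coordinate for each. A weight tuned for one input must not disturb the others, and under this constraint we can let it move only about a fraction $2^{-r}$ of the unit's mass. The first $r$ bits of the split are instead encoded in an integer key, common to all inputs that share the unit. Since there are $2^k$ inputs, enough of them agree on a key.

The lower bound follows from (1) when $n\le k$, and from the next statement when $n\ge k$.

**Proposition 2.** *We have $m(k,n)\ge 2^k(2^{n-1}-1)/(k+1)$.*

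We use the fact that a product distribution supported on strings of even parity is a point mass, as Montúfar (2013) does for mixture models.

*Proof.* Let a kernel $P$ supported on even strings be a limit of networks of width $m$. Along a subsequence the kernels of both layers converge, so $P(y|x)=\sum_hH(h|x)R(y|h)$, where each $R(\cdot|h)$ is a product distribution. If $H(h|x)>0$ for some $x$, then $R(\cdot|h)$ is a point mass. Thus $P$ is the image of $H$ under one of the finitely many maps $\{0,1\}^m\to\{0,1\}^n$.

First-layer kernels are rational in the exponentials of $m(k+1)$ parameters. Hence $H$ lies in a semialgebraic set of dimension at most $m(k+1)$. The kernels supported on even strings have dimension $2^k(2^{n-1}-1)$. ∎

## 3. The Hidden Layer

### 3.1. Lists

A *list* is a sequence of independent binary units. The first, called the *default*, always fires. The last unit that fires is said to *lead*.

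We give the units positive *masses* and write $S$ for the total mass listed so far. A new unit of mass $a$ fires with probability $q=a/(S+a)$, and appending it multiplies $S$ by $1/(1-q)$. We may prescribe either $a$ or $q$. If the final total is one, each unit leads with probability equal to its mass, by telescoping. Conditioning on a unit leading does not affect the earlier units.

A list is cut into consecutive *stages* with strictly increasing positive integer *times*. The default forms a stage of time 1. Each unit has a *label* $y\in\{0,1\}^n$. At time $\tau$, its weight to output $l$ is $(2y_l-1)M^\tau$ times a positive *magnitude*. We let $M\to\infty$ with bounded magnitudes. The leader's stage then decides each output bit in which its signed sum of magnitudes is bounded away from zero.

The *deposit* of a unit on $y$ is its mass times the limiting probability of output $y$, given that the unit leads. In a *plain stage* the labels increase strictly as binary integers, and all magnitudes of the unit labelled $y$ equal $2^{\operatorname{int}(y)}$. Each unit of a plain stage deposits its whole mass on its label.

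### 3.2. Shared Units

Call $X\subseteq\{0,1\}^k$ a *section* if it is the intersection of the cube with an affine subspace. Call it *free* if it is also affinely independent. Subsets of free sets are free, and products of sections are sections.

**Lemma 3.** *Let $X$ be a section and $q:X\to(0,1)$. If $X$ is free or $q$ is constant, the firing probability of a hidden unit can be made to converge to $q$ on $X$, and to $0$ or $1$ at each other input.*

*Proof.* A generic affine function $A$ vanishing on $X$ vanishes at no other vertex. Choose an affine $B$ with $\sigma(B)=q$ on $X$. Use the preactivation $sA+B$ and let $s\to\infty$. ∎

The next lemma adapts an argument of Odlyzko (1988) to dense subsets of the cube.

**Lemma 4.** *Fix $\alpha,\delta\in(0,1)$. If $|X|\ge\alpha2^k$ and $K\le(1-\delta)k$, then $K$ independent uniform points of $X$ are distinct and form a free set with probability $1-2^{-\Omega(k)}$.*

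*Proof.* A repetition has probability at most $K^2/|X|$. Suppose the points are distinct but not free. Then some vertex is an affine combination, with nonzero coefficients, of $s\ge2$ affinely independent points among them. No three vertices are collinear, so $s\ge3$.

First consider $s$ uniform points of the whole cube. If they are affinely independent, they remain so on some $s-1$ coordinates. Their entries there, together with those of the vertex, determine the coefficients.

By Erdős (1945), a random subset sum of $s$ nonzero reals takes any given value with probability at most $2^{-s}\binom{s}{\lfloor s/2\rfloor}$. So in each remaining coordinate, independently, the combination lies in $\{0,1\}$ with probability at most $\beta_s=2^{1-s}\binom{s}{\lfloor s/2\rfloor}\le3/4$. Sampling from $X$ costs a factor $\alpha^{-s}$, which gives the union bound

$$\sum_{s=3}^K\binom Ks\binom k{s-1}(2/\alpha)^s\beta_s^{\delta k}.$$

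Each term is at most $(8\beta_s^\delta/\alpha)^k$. Since $\beta_s\to0$, this is below $2^{-k}$ once $s$ exceeds a constant. The other terms are at most $k^{O(1)}(3/4)^{\delta k}$. ∎

**Lemma 5.** *Let $X,K$ be as in Lemma 4. Suppose each point of $X$ independently receives at most one seat from $\{1,\dots,K\}$, each seat with probability at most $\pi\le1/K$, where $\pi|X|\ge2^{\delta k/2}$. Then the seated points can be partitioned into free sets without repeated seats, using at most $(1+o(1))\pi|X|$ sets in expectation.*

*Proof.* Deleting points preserves such a partition, so by coupling we may assume that all probabilities equal $\pi$. Let $N_i$ be the number of points with seat $i$, and let $\bar N=\pi|X|$ be its mean.

Order the points of each seat randomly. For each $j\le\min_iN_i$, group the $j$-th points of all seats. Given the $N_i$, each group is a uniform tuple of distinct points of $X$, so it is free with probability $1-2^{-\Omega(k)}$. Split the other groups and the leftover points into singletons. There are at most $2K\sum_i|N_i-\bar N|$ leftover points, and this has expectation at most $2K^2\sqrt{\bar N}=o(\bar N)$. ∎

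**Lemma 6.** *For large $k$, every $X\subseteq\{0,1\}^k$ can be partitioned into at most $5|X|/k+2^{k-k^{2/3}}$ free sets. It can also be partitioned into at most $5|X|/k^{5/4}+2^{k-k^{2/3}}$ sections.*

Covers by sections were studied by Aaronson et al. (2020), and Johnston (2026) shows that $O(2^k/k^2)$ sections suffice. We need disjoint sections and a bound that scales with $|X|$. The proof uses dependent random choice (Fox & Sudakov, 2011).

*Proof.* Suppose $|X|\ge2^{k-k^{2/3}}$, and split the coordinates into two halves. Choose $\lceil k^{1/4}\rceil$ independent uniform points in the cube on the first half, and let $A$ be their set. By Jensen's inequality, $Y=\{v:A\times\{v\}\subseteq X\}$ has expected density $2^{-o(k)}$. By Lemma 4, there is a choice in which the points are distinct, $A$ is free, and $Y$ has density $2^{-o(k)}$.

A subset of $\{0,1\}^\ell$ with more than $\sum_{j<d}\binom\ell j$ points projects onto the full cube on some $d$ coordinates (Sauer, 1972). Hence $Y$ contains a set $B$ of $\lceil k/5\rceil$ points that project to distinct unit vectors. Such a set is free.

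So $X$ contains a free set $\{a\}\times B$ of size at least $k/5$, and a section $A\times B$ of size at least $k^{5/4}/5$. Remove such sets repeatedly, and finish with singletons. ∎

### 3.3. Few Outputs

**Proposition 7.** *Uniformly in $n$, we have $m(k,n)\le(1+o(1))2^k(2^n-1)/k$.*

The tiling below is a variant of the Hamming sphere covers of Aaronson et al. (2020) and the star packings of Montúfar et al. (2014).

*Proof.* Put $s=\lceil2\log_2k\rceil$, $\ell=k-s$ and $J=\lceil2^s/\ell\rceil$. Write an input as $(v,w)$, with $v\in\{0,1\}^\ell$ and an integer $0\le w<2^s$. For $c\in\{0,1\}^\ell$ and $0\le j<J$, consider the affine function

$$A_{c,j}(v,w)=2^{s+1}\Big(1-\sum_{a=1}^\ell[v_a\ne c_a]\Big)+w-j\ell-\sum_{a=1}^\ell(a-1)[v_a\ne c_a].$$

Its zeros are the inputs $(c\oplus e_a,\ j\ell+a-1)$. These zero sets are free and partition the cube. At $(v,w)$, exactly $J+w$ of the functions are positive.

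Give each function a plain stage with the $2^n-1$ nonzero labels, all at time 2, and let the output bias supply a default with label $0$. Apply Lemma 3 with $A=A_{c,j}$. Each input can then choose arbitrary masses in its own stage.

In addition, $J+w$ other stages fire entirely. All stages have the same outgoing weights, so this contribution is affine in the bits of $w$. The output bias and $s$ hidden units copying these bits cancel it. The width is $(2^n-1)2^\ell J+s$. ∎

## 4. The Output Layer

Fix $0<\delta<1/10$. Let $k$ be large in terms of $\delta$, let $n\ge\delta k$, and let $P$ be a strictly positive target kernel. Implicit constants may depend on $\delta$, except in $O(\delta)$, but never on $n$ or $P$. Put

$$K=\lfloor(1-\delta)k\rfloor,\qquad r=\lfloor(1-\delta)\min\{k,n\}\rfloor,$$

$$E=2^{\lceil\sqrt k\rceil},\qquad u=2^n/E,\qquad Q=2^rE^4.$$

Since $n-r\ge\delta^2k$, the number $Q$ divides $u$. We build one list for each input and then merge the lists into a network.

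### 4.1. Items and Peaks

Renumber the output coordinates by one uniformly random permutation. Among the coordinates above $r$, fix disjoint blocks $G_1,G_2,G_4$ of size $g=\lceil6/\delta\rceil$ and $G_3$ of size $\lceil2^{2g+2}(2g+1)/\delta\rceil$. Put $G=G_1\cup G_2\cup G_3$.

Each input independently draws one of $K+r$ equally likely roles.

- A *paired role* consists of a seat $i\le r$ and a bit $\epsilon$. Its *items* are the outputs $z$ with $z_i=\epsilon$, and we put $\hat z=z\oplus e_i$.
- A *single role* consists of a seat $i$ with $r<i\le K$. Every output $z$ is an item, and $\hat z=z$.

In both cases the sets $\{z,\hat z\}$ partition the outputs.

Fix an input $x$ and write $p=P(\cdot|x)$. In each subcube in which only the coordinates of $G_j$ vary, fix a maximizer of $p$, independently of the role. Call these maximizers *peaks*, and let $\operatorname{pk}_j(y)$ be the one chosen in the subcube through $y$. Define

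$$z^1=\operatorname{pk}_1(z),\quad z^2=\operatorname{pk}_2(z),\quad z^3=\operatorname{pk}_3(z\oplus z^1\oplus z^2),\quad z^4=\operatorname{pk}_4(\hat z).$$

These outputs will absorb the side effects of serving $z$ and $\hat z$.

The *size* of an item is $\mu(z)=\max\{p(z),p(\hat z)\}$, and its *type* is $(z_G,z^3_G)$. There are $O(1)$ types. An item is *good* if neither $z$ nor $\hat z$ is a peak and $p(z^j)\ge\mu(z)$ for $j=1,\dots,4$.

**Lemma 8.** *The expected fraction of outputs outside the good items is at most $4\delta$.*

*Proof.* Let $y$ be a uniform output and $J$ a set of coordinates disjoint from $G_j$. Write $y\oplus J$ for $y$ with these coordinates flipped. We claim that

$$\Pr\big[p(y)>p(\operatorname{pk}_j(y\oplus J))\big]\le|J|/|G_j|.$$

This is clear for empty $J$. Otherwise take $s=\lfloor|G_j|/|J|\rfloor$ disjoint subsets $J_1,\dots,J_s$ of $G_j$ of size $|J|$, and put $v=y\oplus J$. Under the random numbering, the points $v\oplus J,v\oplus J_1,\dots,v\oplus J_s$ are exchangeable. The first is the strict maximizer of $p$ with probability at most $1/(s+1)$, which proves the claim.

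Apply it with $J=\{i\}$ for $j=1,2,4$, and with every $J\subseteq G_1\cup G_2\cup\{i\}$ for $j=3$. For a single role, omit $i$. The failure probabilities sum to at most $\delta$. Peaks form a fraction at most $4\cdot2^{-g}\le\delta$. An item is good unless one of its at most two outputs fails or is a peak. ∎

### 4.2. Carrier Stages

Suppose an item has *demands* $d(y)>0$ for $y\in\{z,\hat z\}$, with total $D(z)$. For a paired role put $\rho=d(z)/D(z)$ and $\rho_*=2^{-r}E^{-2}$.

The *class* $\rho_0$ of the item is $0$ if $\rho<\rho_*$, and $1$ if $\rho>1-\rho_*$. Otherwise it is defined by requiring that $\rho_0/(1-\rho_0)$ be an integer power of $1+k^{-3}$ and that

$$\gamma:=\frac{\rho(1-\rho_0)}{(1-\rho)\rho_0}\in\big[1+k^{-3},(1+k^{-3})^2\big).$$

There are $O(k^4)$ classes. For a single role all items have class $1$. Put $\xi=2^{-n-1}$.

**Lemma 9.** *Consider items of one type and one class. Take $u$ distinct outputs, called anchors, that agree with their points $\hat z$ on $G$ and, for a paired role, on coordinate $i$. Let $b\in\{E^{-3},k\}$ and $\kappa\in\{1,\dots,kQ\}$. Suppose the list so far satisfies*

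$$\frac{1+b}{b}\sum_zD(z)\le\frac SE.\tag{2}$$

*Then one can append a stage consisting of controls and one carrier per item, with these properties.*

*(a) Each control is labelled by an anchor, deposits its mass there, and fires with probability at most $b/u$. Each anchor labels at most four controls. Together the controls multiply $S$ by at most $1+2b$.*

*(b) The carrier of $z$ deposits exactly $d(y)$ on each $y\in\{z,\hat z\}$, at most $D(z)/b$ in total on $z^1,z^2,z^3$, and nothing elsewhere.*

*(c) This carrier has label $z^3$. Its magnitudes depend only on $z^3$, a key $\kappa+\theta$ with $\theta\in\{0,\dots,Q\}$, and factors $t_1,\dots,t_r\in[1-\xi,2^n]$. A paired role prescribes $t_i$, depending on $M$. All other factors are arbitrary. The masses, deposits and values of $\theta$ depend neither on $\kappa$ nor on the times.*

*Proof.* We first treat a paired role.

*The controls.* Put

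$$b_+=\rho_0b,\qquad b_-=b-b_+,\qquad w=\frac{b_+}{k^2},\qquad
\nu=\begin{cases}4b\rho_*&\text{if }\rho_0\in\{0,1\},\\ b\rho_*/E&\text{otherwise.}\end{cases}$$

We use four families of controls, each with one unit per anchor and with equal firing probabilities within the family. Families of probability zero are omitted.

- The *base* controls are all silent with probability $1/(1+b_+)$.
- The *flip* controls are all silent with probability $(1+b_+)/(1+b)$.
- Each *coarse* control fires with probability $w/u$. They are divided equally into *grades* $1,\dots,Q$.
- Each *fine* control fires with probability $2^r\nu/u$. They are divided equally into sets $C_0,\dots,C_{2^r-1}$.

Since $w$ and $2^r\nu$ are at most $b/k^2$, the numerical bounds in (a) hold.

*The order and magnitudes.* The *prefix* of the carrier of $z$ is the integer $a$ with digits $z_1,\dots,z_r$. We order the stage by distinct integer ranks. Base, flip and coarse controls have ranks in $[0,2^n)$. Controls in $C_a$ have ranks in $[(2a+1)2^n,(2a+2)2^n)$. A carrier of prefix $a$ has rank $(2a+2)2^n+\operatorname{int}(z^3)$.

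Take $L$ sufficiently large in terms of $k,n$, and then $\Lambda$ sufficiently large in terms of $k,n,L$. Put $h_a=L^{(2a+2)2^n}$. Every magnitude is $L^{\text{rank}}$, except for those in the following table.

| unit | coordinates $l\le r$ | $G_1$ | $G_2$ | $G_3$ |
|---|---|---|---|---|
| carrier of prefix $a$ | $t_lh_a$ | $h_a$ | $L^{2(\kappa+\theta)+1}$ | |
| base | | $\Lambda$ | $\Lambda$ | $\Lambda$ |
| flip | $\Lambda$ at $l=i$ | $\Lambda$ | $\Lambda$ | $\Lambda$ |
| coarse of grade $j$ | | $\Lambda$ | $L^{2(\kappa+j)}$ | $\Lambda$ |
| fine in $C_a$ | $h_a$ at $l=i$ | $(1+\xi)h_a$ | $\Lambda$ | $\Lambda$ |

*The outputs.* Suppose a control leads. It outweighs the earlier carriers in every coordinate. The earlier controls agree with it on $G\cup\{i\}$ and are outweighed elsewhere. So the output is its label, which completes (a).

Now condition on the carrier of $z$ leading, and let $a$ be its prefix. Outside $G\cup\{i\}$ the output agrees with $z$. For the coordinates $l\le r$ this holds because carriers of equal prefix have equal signs there.

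Let $c$ be the number of firing controls in $C_a$, and let $e\ge1$ be the number of firing carriers of prefix $a$. Both are at most $2^n$. On $G$, all controls have the pattern $z_G$ and all carriers have the pattern $z^3_G$. By the table, the controls outweigh the carriers

- on $G_1$ exactly when a base, flip or coarse control fires, or $c\ge e$;
- on $G_2$ exactly when a base, flip or fine control fires, or a firing coarse control has grade larger than the $\theta$ of every firing carrier;
- on $G_3$ exactly when some control fires.

Output bit $i$ is $\hat z_i$ if a flip control fires. If none fires and $c<e$, it is $z_i$, because $e(1-\xi)\ge e-\frac12$.

Call it a *hit* when the controls win all three blocks. The output is then $z$ or $\hat z$. Without a hit, no base or flip control fires and $c<e$. There are then just three possibilities. If no control fires, the output is $z^3$. If only fine controls fire, it is $z^1$. If only coarse controls fire, it is $z^2$.

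*The masses.* Define the *measure* of an event as $1+b$ times its conditional probability. The event that a flip control fires has measure $b_-$. The event that a base control but no flip control fires has measure $b_+$. The event that both families are silent has measure $1$.

Let $T$ be the measure of a hit, so $b\le T\le b+w+\nu\le2b$. It depends only on the earlier units and on the carrier's $\theta$. Treat the carriers in order. For each, choose $\theta$ as described below and assign the mass $D(z)(1+b)/T$.

The carrier then deposits $D(z)$ on $\{z,\hat z\}$ and at most $D(z)/b$ elsewhere. By (2), the firing probabilities of the carriers sum to at most $1/E$, whatever values of $\theta$ are chosen.

*The split.* It remains to give the output $z$ measure $\rho T$ within the hits. Write $T=b_-+U_0+U_1$, where $U_0$ and $U_1$ are the measures of the hits without a flip control that have $c<e$ and $c\ge e$, respectively. Then $U_1\le(1+b)\nu$, and $U_1$ does not depend on $\theta$. The part of $U_1$ with $c=e=1$ has measure at least $\nu(1-\nu)(1-1/E)\ge\nu/2$.

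For each $M$ we choose the factors $t_i$ in the order of the carriers. The conditional output distribution is continuous in the leader's $t_i$ and does not involve later carriers. By the intermediate value theorem, it suffices to bracket the target in the limit $M\to\infty$.

If $\rho_0=1$, take $\theta=0$. There are no flip controls. At $t_i=2^n$ the output $\hat z$ has measure $0$, and at $t_i=1-\xi$ it has measure at least $\nu/2$. The target $(1-\rho)T\le2b\rho_*=\nu/2$ lies in between.

If $\rho_0<1$, restrict every $t_i$ in the stage to $[1-\xi,1+\xi^2]$. When the leader has $t_i=1-\xi$, the $e$ factors sum to at most $e-\xi/2$, so $c\ge e$ always gives $\hat z$. When it has $t_i=1+\xi^2$, the case $c=e=1$ without a flip control gives $z$. So every measure in $[U_0,U_0+\nu/2]$ is attainable for $z$. It is enough to find $\theta$ with

$$\psi(\theta):=\rho T-U_0\in[0,\nu/2].$$

If $\rho_0=0$, then $U_0=0$ and $\rho T\le\nu/2$, so $\theta=0$ works. Otherwise

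$$\psi(\theta)=(1-\rho)(\gamma b_+-U_0)+\rho U_1.$$

At $\theta=Q$, an event counted in $U_0$ requires a base control, or both a coarse and a fine control. Hence $U_0\le b_++w2^r\nu\le(1+k^{-3})b_+$, and $\psi(Q)\ge0$.

At $\theta=0$, any firing coarse control gives a hit if no other carrier fires. Hence $U_0\ge(1-\nu)(b_++w/2)\ge(1+4k^{-3})b_+$. Also $\rho_0\ge\rho/2$, so $(1-\rho)b_+\ge b\rho_*/4=E\nu/4$. Therefore

$$\psi(0)\le-E\nu/(4k^3)+(1+k)\nu<0.$$

Raising $\theta$ by one matters only if a coarse control of grade $\theta+1$ fires while the base and flip controls are silent. It thus changes $\psi$ by at most $w/Q\le\nu/2$. The first $\theta$ with $\psi(\theta)\ge0$ works.

For a single role, use only base controls, with $b_+=b$ and $\theta=0$. A leading carrier outputs $z$ if a control fires and $z^3$ otherwise. The same masses work with $T=b$. ∎

### 4.3. The List of an Input

The entries of $p$ may have arbitrarily different scales. We now arrange the stages so that (2) holds and no peak receives too much mass.

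For each type, discard the $2^gu$ good items of largest size, or all of them if there are fewer. Call the other good items *retained*. If the type has retained items, let $\lambda^+$ be their largest size. At most $2^g$ items share a point $z^4$. The discarded items therefore supply $u$ distinct points $z^4$, all with $p\ge\lambda^+$. These are the anchors of the type.

Among the intervals $[2^{jk^6},2^{(j+1)k^6})$ with $j\in\mathbb Z$, take the highest one below $\lambda^+$ that contains the value $\lambda^+$ of no type. Let $\lambda^-$ be its left endpoint. As there are $O(1)$ types,

$$2^{k^6}\le\lambda^+/\lambda^-\le2^{O(k^6)}.$$

Split the retained items of the type into two groups.

- The *light* group consists of the items with $\mu(z)\le E^{-7}\lambda^-$. It has scale $\lambda=\lambda^-$ and uses $b=k$.
- The *heavy* group consists of the others. It has scale $\lambda=\lambda^+$ and uses $b=E^{-3}$.

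Begin the list with a default labelled by a peak, with mass below $\frac12\min p$ and below every scale. Go through the groups of all types by increasing scale, and append the following stages for each.

1. A plain stage of $u$ *fillers*, labelled by the anchors, each of mass $\lambda/E$. From here on $S\ge2^n\lambda/E^2$.
2. For a heavy group only, a plain stage of *rounding units*. There is one for each output $y\in\{z,\hat z\}$ of the group with $p(y)>E^{-7}\mu(z)$. Its odds $q/(1-q)$ are the largest integer power of $1+E^{-7}$ for which its mass $Sq/(1-q)$ is less than $p(y)$.
3. One carrier stage for each class. The demand $d(y)$ is $p(y)$ minus the mass of its rounding unit, if it has one.

In a heavy group, $0<d(y)\le E^{-7}\mu(z)$. Hence in every group

$$D(z)\le2E^{-7}\lambda,\qquad D(z)/b\le2\mu(z)/k.\tag{3}$$

The first inequality and the fillers give (2). In total we append at most $k^5$ stages.

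*Upper bounds on $S$.* Up to the end of a group of scale $\lambda$, the units other than controls have total mass at most $2^{n+1}\lambda$. Indeed, they deposit at most $2^n\lambda$ on retained items and, using (3), $o(2^n\lambda)$ elsewhere. By Lemma 9(a),

$$S\le2^{n+1}\lambda(1+2k)^{k^5}\le2^n2^{k^6}\lambda/E^3.\tag{4}$$

In a light group this gives $S\le2^n\lambda^+/E^3$.

For a heavy group of scale $\lambda$, every earlier light group has scale at most $2^{-k^6}\lambda$, by the choice of the intervals. Apply (4) at the end of the last such group, if there is one. Throughout the heavy group we obtain

$$S\le\big(2^n\lambda/E^3+2^{n+1}\lambda\big)(1+2E^{-3})^{k^5}\le3\cdot2^n\lambda.\tag{5}$$

In both cases each control has mass at most $Sb/u\le\lambda^+/E$.

*Completing the list.* The outputs of retained items are not peaks, so they receive exactly their target mass. All other deposits fall on peaks.

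A peak $y$ receives less than $p(y)/2$ from the default, and $O(k^5p(y)/E)$ from fillers and controls. At most $2^{|G|}$ items have $y$ among $z^1,z^2,z^3$. By (3) and goodness, each of them contributes at most $2p(y)/k$. The total is less than $p(y)$.

Append a final plain stage with one unit for each output outside the retained items, carrying the missing mass. The list now has total mass one and deposits exactly $p$. By Lemma 8, and since only $O(u)$ items were discarded, the final stage has at most $5\delta2^n$ units in expectation.

By (5) and the lower bound on $S$, the odds of every rounding unit lie between $2^{-n-O(k^6)}$ and $2^{-n}E^2$. They therefore belong to a set of $O(k^6E^7)\le E^8$ values, which is the same for all inputs.

### 4.4. The Network

Each input $x$ independently draws a uniform shift $\tau_x\in\{1,\dots,k^6\}$ and a uniform offset $\kappa_x\in\{1,\dots,kQ\}$. Its $j$-th stage after the default gets time $j+\tau_x$, except that the final stage gets time $2k^6$. Its carrier stages use $\kappa=\kappa_x$.

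By Lemma 3, one hidden unit can stand for units with the same outgoing weights in several lists. For this, the inputs must form a free set, or form a section and use equal firing probabilities.

At all other inputs the hidden unit is deterministic in the limit. We add $2^k$ hidden units that indicate the individual inputs. The outgoing weights of the indicator of $x$ cancel the deterministic contributions at $x$ and supply its default. For each fixed $M$, the network then behaves at every input like that input's list, in the limit of Lemma 3. It remains to count the hidden units.

*Indicators, fillers and controls.* These are not shared. Their number is at most $2^k(1+4uk^5)=o(2^{k+n}/k)$.

*Rounding units.* The lists contain at most $2^{k+n}$ of these, with at most $2^nE^9$ combinations of label, time and odds. For each combination, partition its inputs into sections by Lemma 6. The number of hidden units is at most

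$$5\cdot2^{k+n}/k^{5/4}+2^{k+n-k^{2/3}}E^9=o(2^{k+n}/k).$$

*Final stages.* For each label, partition its inputs into free sets by Lemma 6. This takes at most $(25\delta+o(1))2^{k+n}/k$ hidden units in expectation.

*Carriers.* Condition on the numbering of the coordinates. Sort the carriers into *cells* by item $z$, label $s=z^3$, time and key. By Lemma 9(c), carriers in one cell have the same weights apart from the factors $t_l$.

Carriers in one cell can therefore share a hidden unit if their inputs form a free set and have distinct seats. The input with seat $l\le r$ sets $t_l$, and we take $t_l=1$ if there is no such input. These choices do not interact, because the $l$-th output of that input involves only the factors $t_l$ in its own list.

For fixed $z$, the sets $X_{z,s}=\{x:z^3=s\text{ for the input }x\}$ do not depend on the roles. They partition the inputs into at most $2^{|G|}$ parts. Enlarge each to density at least $\delta2^{-|G|}$. Their sizes then sum to at most $(1+2\delta)2^k$.

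Fix a cell and a seat. Exactly one role with that seat has $z$ as an item. Given the role, the stage number and $\theta$ of its carrier are determined, if the carrier exists. At most one pair $(\tau_x,\kappa_x)$ then gives the required time and key. So the inputs of $X_{z,s}$ enter the cell independently, with each given seat having probability at most

$$\pi=\frac1{(K+r)k^7Q}.$$

Since $k-r\ge\delta k$, we have $\pi|X_{z,s}|\ge2^{k-r-O(\sqrt k)}\ge2^{\delta k/2}$, and Lemma 5 applies. There are at most $(k^6+k^5)(k+1)Q=(1+o(1))k^7Q$ pairs of time and key. Summing over all cells, the carriers take at most

$$(1+2\delta+o(1))\frac{2^{k+n}}{K+r}$$

hidden units in expectation.

*Proof of Theorem 1.* The lower bound was shown in Section 2. For $n\ge\delta k$, some outcome of the random choices above has width at most

$$(1+O(\delta))\frac{2^k(2^n-1)}{k+\min\{k,n\}}.$$

The width does not depend on $M$, and the network approximates $P$ as $M\to\infty$. The bound does not depend on $P$, and strictly positive kernels are dense, so it is an upper bound on $m(k,n)$. For $n<\delta k$, Proposition 7 gives the same bound. The threshold on $k$ depends only on $\delta$, and $\delta$ is arbitrary. ∎

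## 5. Summary

Table 1 compares Theorem 1 with the bounds in (1).

| outputs | lower bound in (1) | upper bound in (1) | $m(k,n)$ |
|---|---|---|---|
| $n=o(k)$ | $F/k$ | $F/2$ | $F/k$ |
| $n\sim\beta k$, $0<\beta\le1$ | $F/((1+\beta)k)$ | $F/2$ | $F/((1+\beta)k)$ |
| $n\ge k$ | $F/(k+n)$ | $F/2$ | $F/(2k)$ |

*Table 1.* Widths up to a factor $1+o(1)$ as $k\to\infty$, where $F=2^k(2^n-1)$.

## 6. Discussion

The minimal width exceeds the parameter count by the factor $(1+o(1))\max\{1,(k+n)/(2k)\}$. To first order, the dimension of the set of all kernels and the dimension of the even-parity kernels are thus the only obstructions to universality.

The result also bears on the comparison of directed and undirected networks. A restricted Boltzmann machine with $v$ visible units is universal with $O(2^v\log v/v)$ hidden units (Montúfar & Rauh, 2017). Take $v=k+n$ and condition on the inputs. When $k\to\infty$ and $k=o(n/\log n)$, the undirected model needs a vanishing fraction of the width of the directed one.

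We have not optimized the error term in Theorem 1, and the construction uses very large weights. It also relies on having many inputs. The leading constant for fixed $k\ge1$ and $n\to\infty$ is not determined here.

## A. Definitions

- A *stochastic map*, or *kernel*, assigns a probability distribution $P(\cdot|x)$ on $\{0,1\}^n$ to each $x\in\{0,1\}^k$.

- Let $\sigma(s)=1/(1+e^{-s})$. A *shallow stochastic feedforward network* of width $m$ represents the kernels

$$P(y|x)=\sum_{h\in\{0,1\}^m}\ \prod_{j=1}^m\sigma\big((2h_j-1)A_j(x)\big)\prod_{l=1}^n\sigma\big((2y_l-1)B_l(h)\big),$$

  where the $A_j$ and $B_l$ are arbitrary real affine functions.

- The network is a *universal approximator* if these kernels are dense in the set of all kernels.
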